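# Sharp Bounds on the Gap Between Intrinsic and Reduced Intrinsic Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** The intrinsic information and the reduced intrinsic information are upper bounds on the secret-key rate. Khesin, Tung, and Vedula showed that, for countable distributions of finite entropy, one vanishes exactly when the other does. We determine how far apart they can be. Suppose Alice's variable takes at most $d\ge3$ values and the reduced intrinsic information is at most $r$ nats. We give upper and lower bounds on the largest gap that match asymptotically as $r\to0$ or $d\to\infty$. For fixed $d$ and $r\to0$, this gap is asymptotic to $r\ln\ln(1/r)/\ln(1/r)$, so the ratio of the two quantities tends to 1. If the reduced intrinsic information is computed per copy on many copies, the largest gap is instead asymptotic to $r\ln(d/r)$ as $r\to0$, uniformly in $d\ge3$. We also extend the equivalence at zero to all standard Borel alphabets, with no entropy assumption, and show that the reduced intrinsic information is a minimum for finite alphabets.

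## 1. Introduction

Two parties, Alice and Bob, who observe correlated data can sometimes turn it into a secret key by talking in public. This can work even when an eavesdropper, Eve, has correlated data of her own and unlimited computing power [1]. No general formula is known for the best rate of key generation, so much of the subject concerns bounds on it.

The *intrinsic information* [2] is the correlation left between Alice and Bob after Eve processes her data as well as she can. The *reduced intrinsic information* [3, 4] also lets Eve buy a hint, at a price equal to its entropy. A hint can be worth far more than its price: Renner and Wolf found distributions where a single bit removes an arbitrarily large intrinsic information [3].

Nevertheless, Khesin, Tung, and Vedula [5] showed that for countable distributions of finite entropy, the two quantities vanish together. Pauwels, Gisin, and Renner [6] later proved that bound secrecy exists, and used this theorem to conclude that the reduced intrinsic information can be positive when no key is extractable. The theorem is qualitative, however. It does not say how small a positive reduced intrinsic information can be, or what happens when one hint serves many copies.

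In this paper, we answer both questions for countable distributions in which Alice's alphabet is finite. For one copy, we prove an explicit inequality whose leading term is optimal both near zero and for large alphabets. It shows that on a fixed alphabet, hints remove only a vanishing fraction of a small intrinsic information. For many copies the behavior is different: hints can shrink the intrinsic information by a logarithmic factor, which we find near zero with its leading constant. The examples proving optimality need at least three symbols for Alice. Finally, we remove the countability and entropy assumptions from the theorem of [5].

Section 2 gives the definitions and earlier results. Sections 3 and 4 treat one copy and many copies, respectively. Section 5 treats arbitrary alphabets. Section 6 draws consequences and settles a question on attainment that is recorded as open in [5].

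## 2. Background

Alice, Bob, and Eve hold $X$, $Y$, and $Z$. All logarithms are natural. Random variables, including channel outputs, take values in standard Borel spaces, while hints $U$ are countable. We write $\mathcal D_d$ for the class of countable distributions $P_{XYZ}$ in which $X$ takes at most $d$ values. By symmetry, this restriction could be placed on $Y$ instead.

**Definition 2.1** ([2, 3, 4]). The *intrinsic information* and the *reduced intrinsic information* are
$$I(X:Y\downarrow Z):=\inf_{P_{\overline Z|Z}}I(X:Y|\overline Z),\qquad I(X:Y\downarrow\downarrow Z):=\inf_{P_{U|XYZ}}\big[I(X:Y\downarrow ZU)+H(U)\big].$$

We abbreviate these as $I_\downarrow$ and $I_{\downarrow\downarrow}$. Both bound the secret-key rate $S(X:Y\|Z)$ from above. The result that we strengthen is the following.

**Theorem 2.2** ([5]). *For a countable distribution of finite entropy, $I_{\downarrow\downarrow}=0$ if and only if $I_\downarrow=0$.*

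Key agreement uses many independent copies of the distribution, so it is natural to let the hint depend on all of them. We compare the resulting quantity with a bound of Gohari and Anantharam [7], called the minimum intrinsic information in [8].

**Definition 2.3.** The *regularized reduced intrinsic information* and the *minimum intrinsic information* are
$$I^\infty_{\downarrow\downarrow}:=\inf_{N\ge1}\frac1N I(X^N:Y^N\downarrow\downarrow Z^N),\qquad M:=\inf_{P_{J|XYZ}}\big[I(X:Y|J)+I(XY:J|Z)\big].$$

For finite alphabets, the next lemma follows from the inequality $M\le I_{\downarrow\downarrow}$ [7, 8] and the additivity of $M$ [9, Proposition 2]. We repeat the argument to show that it needs no finiteness.

**Lemma 2.4.** *Every distribution satisfies $M\le I^\infty_{\downarrow\downarrow}\le I_{\downarrow\downarrow}\le I_\downarrow$.*

*Proof.* Only the first inequality needs an argument. Let $J$ be the output of a channel on $Z^NU$, and put $J_i=(J,X^{i-1},Y^{i-1})$. The chain rule gives $I(X^N:Y^N|J)\ge\sum_iI(X_i:Y_i|J_i)$. Since the copies are independent,
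$$H(U)\ge I(X^NY^N:J|Z^N)=\sum_iI(X_iY_i:J_iZ^N|Z_i)\ge\sum_iI(X_iY_i:J_i|Z_i).$$
Adding gives $I(X^N:Y^N|J)+H(U)\ge NM$. ∎

We use two standard facts. First, if $H(X)<\infty$, then $\overline Z$ and $J$ may be taken finite in all these infima. Indeed, along increasing finite quantizations that generate $J$, the conditional entropies converge to $H(X|J)$ and $H(X|YJ)$, and quantizing cannot increase $I(XY:J|Z)$. In particular, our definitions agree with those of [5] in its setting.

Second, $I(X:Y|J)$ is the least relative entropy from $P=P_{XYJ}$ to a distribution under which $X$ and $Y$ are independent given $J$. Thus any nonnegative function of the form $R(x,y,j)=\alpha(x,j)\beta(y,j)$, with finite total mass $|R|>0$, satisfies
$$I(X:Y|J)\le\sum P\ln\frac PR+\ln|R|.\tag{1}$$

## 3. The Largest Gap for a Single Copy

Define
$$G_d(r):=\sup\{I_\downarrow-I_{\downarrow\downarrow}\;:\;P_{XYZ}\in\mathcal D_d,\ I_{\downarrow\downarrow}\le r\}.$$
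Let $h$ be the binary entropy function. Given $d\ge2$ and $r>0$, let $\epsilon\in(0,\frac12]$ solve $h(\epsilon)=\min(r,\ln2)$, and put
$$L:=\frac{h(\epsilon)}\epsilon,\qquad\Lambda:=\ln(dL),\qquad\Gamma:=\ln d+\ln\Big(1+\frac L\Lambda\Big).$$
Our main theorem determines $G_d(r)/\epsilon$ up to an absolute additive constant.

**Theorem 3.1.** *For all $d\ge3$ and $r>0$,*
$$\epsilon(\Gamma-7)\le G_d(r)\le\epsilon(\Gamma+2).$$
*The upper bound also holds for $d=2$.*

We will use the elementary estimates
$$L\ge2\ln2,\qquad\ln\tfrac1\epsilon\le L\le\ln\tfrac1\epsilon+1,\qquad\Gamma\ge\Lambda-\ln\Lambda\ge\Lambda/e.\tag{2}$$
They show that $\Gamma\to\infty$ whenever $r\to0$ or $d\to\infty$, so the two bounds then match asymptotically.

For the upper bound, we follow [5] in running Eve's channel with the hint frozen at its most likely value. If the hint differs from that value with probability $p$, freezing it costs about $h(p)$, which the term $H(U)$ already pays for. The difficulty is to avoid losing a second term of that size. The next lemma does this.

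**Lemma 3.2.** *Let $X$ and $J$ be finite, let $Y$ be countable, and put $\delta=I(X:Y|J)$. If an event $E$ has probability $p\in(0,1)$, then*
$$(1-p)\,I(X:Y|J,E^c)\le\delta+p\ln\big(2e(1+\delta/p)\big).$$

*Proof.* Let $Q$ be the law of $XYJ$, let $R=Q_JQ_{X|J}Q_{Y|J}$, and let $T$ be $\ln(R/Q)$ evaluated at $(X,Y,J)$. Then $\mathbb ET=-\delta$ and $\mathbb Ee^T\le1$. Put $s=\mathbb E[T|E]$. The function $\psi(t)=e^t-1-t$ is nonnegative and convex, so
$$p\,\psi(s)\le\mathbb E\psi(T)\le\delta.$$
Since $s\le e^s/2$, this gives $s\le\ln(2+2\delta/p)$.

The law of $XYJ$ given $E^c$ is pointwise at most $Q/(1-p)$. Applying (1) to it,
$$(1-p)I(X:Y|J,E^c)\le(1-p)\ln\frac1{1-p}-\mathbb E[T1_{E^c}]\le p+\delta+ps.\qquad∎$$

For the lower bound, we use the following distribution. Let $n\ge1$, $0\le b\le\frac16$, $a=1-3b$, and $0<c\le a/2$. Let $V$ and $W$ be independent and uniform on $\mathbb Z_n$, and independently choose a row of the table.

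| Probability | $X$ | $Y$ | $Z$ |
|:-:|:-:|:-:|:-:|
| $a-c$ | $(0,W)$ | $(0,W)$ | $W$ |
| $c$ | $(1,V)$ | $(1,V+W)$ | $W$ |
| $b$ | $(1,V)$ | $o$ | $*$ |
| $b$ | $o$ | $(1,V)$ | $*$ |
| $b$ | $o$ | $o$ | $*$ |

The first two rows are a biased version of the example of Renner and Wolf [3]. In the last three rows, $X$ and $Y$ are dependent because one combination is missing. A hint lets Eve use the second row to partly fill it in.

**Lemma 3.3.** *If $b=0$, then $I_{\downarrow\downarrow}\le h(c)$ and $I_\downarrow-I_{\downarrow\downarrow}\ge c\ln n$. If $b\ge c$, then $I_{\downarrow\downarrow}\le h(c)+3b$ and*
$$I_\downarrow-I_{\downarrow\downarrow}\ge c\ln\frac{n(1+b/c)}9.$$

*Proof.* Write $h(s,t)=(s+t)\,h\big(\frac s{s+t}\big)$, with $h(0,0)=0$. This function is homogeneous and nondecreasing in each argument. Let $F$ be the indicator of $Z=*$. Since $F$ is a function of $XY$, every finite variable $J$ satisfies
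$$I(X:Y|J)=I(X:Y|JF)+H(F|J)-H(F|XJ)-H(F|YJ).\tag{3}$$

First take $J=\overline Z$, the output of any channel on $Z$. Consider an output that has probability $\alpha$ given $F=0$ and $\beta$ given $F=1$. Only the symbols $(1,v)$ leave $F$ uncertain, and $v$ itself carries no information about $F\overline Z$. So this output contributes
$$h(\alpha a,3\beta b)-2h(\alpha c,\beta b)=h(\alpha a,3\beta b)-h(2\alpha c,2\beta b)\ge0$$
to the last three terms of (3).

Put $\kappa=3b\,I(X:Y|F=1)$, with $\kappa=0$ if $b=0$, and put $\eta=H(W|\overline Z,F=0)$. Given $F=0$, both parties know the row, and the row is independent of $W\overline Z$. Hence
$$I(X:Y|\overline ZF)=\kappa+h(c,a-c)+(a-c)\eta+c(\ln n-\eta).$$
As $a-c\ge c$, we obtain
$$I_\downarrow\ge\kappa+h(c,a-c)+c\ln n.\tag{4}$$

Now let $U$ be the indicator of the second row. Let $J=*$ if $U=1$, and $J=Z$ otherwise. In the second row $X$ and $Y$ are independent, so (3) gives
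$$I_{\downarrow\downarrow}\le h(c)+I(X:Y|J)=h(c,1-c)+\kappa+h(c,3b)-2h(c,b).\tag{5}$$
For $b=0$, both claims follow from (4) and (5).

Suppose $b\ge c$. Given $J\ne*$, both variables are constant. Given $J=*$, the variable $X$ depends on $Y$ only through the event $X=o$. Thus $I(X:Y|J)\le(3b+c)\ln2\le3b$, which proves the first claim. For the second, subtract (5) from (4) to get
$$I_\downarrow-I_{\downarrow\downarrow}\ge c\ln n+h(c,b)-[h(c,3b)-h(c,b)]-[h(c,1-c)-h(c,a-c)].$$
We have $\partial_th(c,t)=\ln(1+c/t)\le c/t$ and $1-c\le3(a-c)$, so each bracket is at most $c\ln3$. Finally, $h(c,b)\ge c\ln(1+b/c)$. ∎

The two lemmas give the theorem.

*Proof of Theorem 3.1.* We begin with the upper bound for $r\ge\ln2$. Every $J$ satisfies
$$I(X:Y)\le I(X:Y|J)+I(X:J|Z)+I(X:Z),$$
so $I(X:Y)\le M+I(X:Z)$. Using the constant and identity channels,
$$2I_\downarrow\le I(X:Y)+H(X|Z)\le M+\ln d.$$
By Lemma 2.4, $I_\downarrow-I_{\downarrow\downarrow}\le\frac12\ln d\le\epsilon\Gamma$.

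Next let $r<\ln2$. Let $J$ be a finite output of a channel on $ZU$, put $\delta=I(X:Y|J)$, and suppose $H(U)+\delta\le r$. It suffices to show that
$$I_\downarrow\le H(U)+\delta+\epsilon(\Gamma+2).\tag{6}$$
Indeed, we can apply (6) to nearly optimal $U$ and $J$ with $r$ slightly enlarged, and $\epsilon(\Gamma+2)$ is continuous in $r$.

Since $H(U)<\ln2$, some value $u_0$ has probability $1-p>\frac12$. Then $h(p)\le H(U)$, so $p\le\epsilon$. If $p=0$, then (6) is immediate. Otherwise let $E$ be the event $U\ne u_0$, and obtain $\overline Z$ by applying Eve's channel to $(Z,u_0)$. Given $E^c$, the triples $XY\overline Z$ and $XYJ$ have the same law. Conditioning on $1_E$ and using Lemma 3.2,
$$
\begin{aligned}
I(X:Y|\overline Z)&\le h(p)+p\ln d+(1-p)I(X:Y|J,E^c)\\
&\le H(U)+\delta+p\ln\big(2ed(1+\delta/p)\big).
\end{aligned}
$$
Write $p=\epsilon/(1+v)$ with $v\ge0$. Concavity gives $h(p)\ge pL$, so $\delta\le h(\epsilon)-h(p)\le pvL$. Also,
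$$1+vL\le(1+L/\Lambda)\max(1,v\Lambda),\qquad\ln\max(1,v\Lambda)\le v\Lambda/e\le v\Gamma,$$
where the last step uses (2). Therefore
$$p\ln\big(2ed(1+\delta/p)\big)\le\frac\epsilon{1+v}\big(\ln(2e)+\Gamma+v\Gamma\big)\le\epsilon(\Gamma+2),$$
which proves (6).

For the lower bound, apply Lemma 3.3 with $n=\lfloor(d-1)/2\rfloor\ge d/4$, so that $X$ takes at most $d$ values. If $L\le6\Lambda$, take $b=0$ and $c=\epsilon$. Then $I_{\downarrow\downarrow}\le r$, and the gap is at least $\epsilon\ln(d/4)\ge\epsilon(\Gamma-\ln28)$.

If $L>6\Lambda$, take
$$c=\epsilon\Big(1-\frac1\Lambda\Big),\qquad b=\frac{\epsilon L}{6\Lambda}.$$
Since $d\ge3$, we have $\Lambda>1.4$. It follows that $L>8$, that $0<c\le b\le\frac18$, and that $\Gamma\le\Lambda$. By (2), $h'(\epsilon)\ge L-1-\ln2\ge L/2$. Concavity now gives $h(c)\le h(\epsilon)-3b$, so $I_{\downarrow\downarrow}\le r$. Since $b/c\ge L/(6\Lambda)$, the gap is at least
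$$c(\Gamma-\ln216)\ge\epsilon(\Gamma-1-\ln216)\ge\epsilon(\Gamma-7).\qquad∎$$

## 4. The Largest Gap for Many Copies

The corresponding gap for the regularized quantity is
$$G^\infty_d(r):=\sup\{I_\downarrow-I^\infty_{\downarrow\downarrow}\;:\;P_{XYZ}\in\mathcal D_d,\ I^\infty_{\downarrow\downarrow}\le r\}.$$

**Theorem 4.1.** *Let $d\ge2$ and $0<r\le1$. Every distribution in $\mathcal D_d$ with $M\le r$, and hence every one with $I^\infty_{\downarrow\downarrow}\le r$, satisfies*
$$I_\downarrow\le r\Big(\ln\frac dr+5\Big).$$
*Moreover, $G^\infty_d(r)=(1+o(1))\,r\ln(d/r)$ as $r\to0$, uniformly in $d\ge3$.*

For the upper bound, Eve imitates $J$ using $Z$ alone, and we measure her error in Hellinger distance. Smoothing is a known way to pass from this distance to conditional mutual information at a logarithmic cost; see, for example, [10]. We need a version with leading constant 1.

**Lemma 4.2.** *Let $P$ and $R$ be countable distributions of $XYJ$, with $X$ in a set of size $d$. Suppose that $X$ and $Y$ are independent given $J$ under $R$, and that $\Delta:=\sum(\sqrt P-\sqrt R)^2\le r$, where $0<r\le2$. Then $I(X:Y|J)\le r(\ln(d/r)+5)$ under $P$.*

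*Proof.* Put $K=2d/r\ge1$ and
$$R'(x,y,j)=\Big(R(x|j)+\frac rd\Big)\max\Big(R(y,j),\frac{P(y,j)}2\Big),$$
choosing the distribution $R(\cdot|j)$ arbitrarily if $R(j)=0$. Then $R'\ge R$ and $R'\ge P/K$. We have $u/2-v\le(\sqrt u-\sqrt v)^2$ for $u,v\ge0$, and taking marginals does not increase $\Delta$. Hence $|R'|\le(1+r)^2$.

For all $s\ge0$,
$$\min(-2\ln s,\ln K)\le2(1-s)+(1+\ln K)(1-s)^2.\tag{7}$$
For $s\ge1$, this follows from $\ln s\ge(s-1)-(s-1)^2/2$. For $K^{-1/2}\le s\le1$, comparing power series in $1-s$ gives $-2\ln s\le2(1-s)+(1-2\ln s)(1-s)^2$, which implies (7). For smaller $s$, the left side is constant and the right side grows as $s$ decreases.

Apply (1) with $R'$, and sum (7) with $s=\sqrt{R/P}$ against $P$. Since $\sum2P(1-s)=\Delta$ and $\sum P(1-s)^2\le\Delta$, we get
$$I(X:Y|J)\le(2+\ln K)\Delta+2r\le r(\ln(d/r)+5).\qquad∎$$

For the lower bound, we first identify the regularized quantity.

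**Lemma 4.3.** *For finite alphabets, $I^\infty_{\downarrow\downarrow}=M$.*

*Proof.* Put $T=XYZ$, and fix a finite $J$ and $\gamma>0$. We use the Wyner–Ziv construction [11], in the form given in [12, Section 11.3]. For large $N$, it provides:

- a function $U$ of $T^N$ with at most $e^{N(I(T:J|Z)+\gamma)}$ values;
- a function $\hat J\in\mathcal J^N$ of $Z^NU$ with at most $e^{N(I(T:J)+\gamma)}$ values.

With probability at least $1-\gamma$, the empirical distribution of $(T^N,\hat J)$ is within $\gamma$ of $P_{TJ}$ in total variation. So at a uniformly random coordinate, the pair $(T_i,\hat J_i)$ has law within $2\gamma$ of $P_{TJ}$. Now write
$$I(X^N:Y^N|\hat J)=H(X^N|\hat J)+H(Y^N|\hat J)+H(Z^N|X^NY^N\hat J)-H(T^N|\hat J).$$
By subadditivity, concavity, and continuity of conditional entropy, the first three terms total at most
$$N\big(H(X|J)+H(Y|J)+H(Z|XYJ)+o(1)\big)$$
as $\gamma\to0$. Also, $H(T^N|\hat J)\ge NH(T)-H(\hat J)\ge N(H(T|J)-\gamma)$. Therefore
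$$\tfrac1N\big[I(X^N:Y^N|\hat J)+H(U)\big]\le I(X:Y|J)+I(XY:J|Z)+o(1).$$
This proves $I^\infty_{\downarrow\downarrow}\le M$, and Lemma 2.4 gives the reverse inequality. ∎

We next build a distribution where Eve has $k$ strategies, each of which fails on its own rare event. A hint only has to steer her away from one strategy, and over many copies this is cheap.

Fix $k\ge2$ and distinct $\theta_1,\dots,\theta_k\in[\frac14,\frac12]$. Let $0<\lambda<\frac14$, and let $C$ be uniform on $\{1,\dots,k\}$. Independently, let $V,W_1,\dots,W_k$ be independent and uniform on $\mathbb Z_n$, and put $\Sigma=\sum_iW_i$. Given $C=j$, draw labels $A$ for Alice and $B$ for Bob as follows, independently of each other and of $V,W_1,\dots,W_k$.

| Party | Label | Probability given $C=j$ | Attached value |
|:-:|:-:|:-:|:-:|
| Alice | pad | $\theta_j$ | $V$ |
| Alice | $\mathrm{test}_i$, for each $i\ne j$ | $\lambda/(k-1)$ | $W_i$ |
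| Alice | idle | $1-\theta_j-\lambda$ | none |
| Bob | pad | $1/(8\theta_j)$ | $V+\Sigma$ |
| Bob | $\mathrm{test}_i$, for each $i\ne j$ | $1/(4(k-1))$ | $W_i$ |
| Bob | $\mathrm{name}_j$ | $3/4-1/(8\theta_j)$ | none |

Each of $X$ and $Y$ consists of a label and its attached value. Let $E$ be the event $A=B$. Put $Z_0=*$ on $E$ and $Z_0=C$ otherwise, and give Eve $Z=(Z_0,W_1,\dots,W_k)$. The probabilities
$$p:=P(A=B=\mathrm{test}_i)=\frac\lambda{4k(k-1)},\qquad\sigma:=P(E|C=j)=\frac18+kp$$
do not depend on $i$ or $j$. Let $A'\in\{\mathrm{pad},\mathrm{test},\mathrm{idle}\}$ be $A$ with its test labels merged.

**Lemma 4.4.** *This distribution has $M\le kp/(k-1)$. Every channel $P_{\overline Z|Z}$ with finite output satisfies*
$$I(X:Y|\overline Z)\ge I(A':B|\overline Z)+p\ln n.$$

*Proof.* Take $J=(C,(W_i)_{i\ne C})$. Given $J$, the value $W_C$ is uniform, so the pairs $(A,V)$ and $(B,V+\Sigma)$ are independent. Together with $J$, they determine $X$ and $Y$ respectively. Hence $I(X:Y|J)=0$.

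Off $E$, Eve knows $C$. On $E$, the variable $C$ is uniform given $Z$. Learning $XY$ leaves it uniform if both labels are pad, and makes it uniform on $k-1$ values otherwise. Thus
$$I(XY:J|Z)=I(XY:C|Z)=kp\ln\frac k{k-1}\le\frac{kp}{k-1}.$$

For the second claim, the chain rule gives $I(X:Y|\overline Z)\ge I(A':B|\overline Z)+I(X:Y|AB\overline Z)$. The law of $(V,W_1,\dots,W_k,\overline Z)$ is the same given any pair of equal labels. Keeping only those pairs,
$$I(X:Y|AB\overline Z)\ge\frac18\big(\ln n-H(\Sigma|\overline Z,E)\big)+p\sum_iH(W_i|\overline Z,E).$$
This is at least $p\ln n$, because $p\le\frac18$ and $H(\Sigma|\overline Z,E)\le\sum_iH(W_i|\overline Z,E)$. ∎

**Lemma 4.5.** *As $p\to0$ with $k$ and the $\theta_j$ fixed,*
$$I(A':B|\overline Z)\ge(1-o(1))\,p\ln(1/p),$$
*uniformly in $n$ and in the finite-output channel $P_{\overline Z|Z}$.*

*Proof.* Given $Z_0$, the output $\overline Z$ is independent of $ABC$. For an output $\overline z$, put
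$$w_j=P(\overline z|Z_0=j),\qquad w_*=P(\overline z|Z_0=*),\qquad w=\frac1k\sum_jw_j.$$
The numbers $w$ sum to 1 over all outputs. When $w>0$, put $t_j=w_j/(kw)$ and $s=w_*/w$, so that $\sum_jt_j=1$. Then $P(A'=a,B=b,\overline Z=\overline z)=w\,\nu(a,b)$, where
$$\nu(a,b)=\sum_jt_jP(a,b,E^c|C=j)+sP(a,b,E).$$
The table $\nu$ has mass $|\nu|=1+(s-1)\sigma$. Write $\nu(a)$ and $\nu(b)$ for its row and column sums. The output $\overline z$ contributes $w\Phi$ to $I(A':B|\overline Z)$, where
$$\Phi=\sum_{a,b}\phi\Big(\nu(a,b),\frac{\nu(a)\nu(b)}{|\nu|}\Big),\qquad\phi(x,y)=x\ln\frac xy-x+y\ge0.$$
It therefore suffices to prove $\Phi\ge(1-o(1))p\ln(1/p)$ along any sequence of parameters $(p,t,s)$ with $p\to0$ and $\Phi\le p\ln(1/p)$.

First, the column $\mathrm{name}_j$ has mass at least $t_j/4$, and a fraction $\theta_j$ of it lies in the pad row. Let $\bar\theta$ be the fraction of the whole table in that row. Pinsker's inequality, applied to these columns, gives
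$$\Phi\ge\frac12\sum_jt_j(\theta_j-\bar\theta)^2.$$
Let $\theta_m$ be closest to $\bar\theta$. All the other $\theta_j$ are bounded away from $\bar\theta$, so $1-t_m=O(p\ln(1/p))$.

Second, consider the cell $(a,b)=(\mathrm{idle},\mathrm{name}_m)$. Neither its row nor its column meets $E$. As $t_m\to1$, its mass is bounded below and $\nu(a)\nu(b)=(1+o(1))\nu(a,b)$. Its term in $\Phi$ tends to 0, which forces $|\nu|\to1$. Since $\sigma\ge\frac18$, we conclude that $s\to1$.

Third, the cell $(\mathrm{test},\mathrm{test}_m)$ has mass at least $sp$. Its row has mass at most $\lambda+skp=O(p)$. Since $B\ne\mathrm{test}_m$ when $C=m$, its column has mass at most $1-t_m+sp=O(p\ln(1/p))$. This cell alone gives
$$\Phi\ge sp\Big(\ln\frac{sp}{O(p^2\ln(1/p))}-1\Big)=(1-o(1))\,p\ln(1/p).\qquad∎$$

We can now assemble both halves of the theorem.

*Proof of Theorem 4.1.* Let $r<r'\le2$, and choose a finite $J$ with $I(X:Y|J)+I(XY:J|Z)\le r'$. Obtain $\overline Z$ by passing $Z$ through $P_{J|Z}$. Let $P$ and $Q$ be the laws of $XY\overline Z$ and $XYJ$, and put $R=Q_JQ_{X|J}Q_{Y|J}$. Writing $D$ for relative entropy, we have $D(Q\|R)=I(X:Y|J)$, and data processing gives $D(Q\|P)\le I(XY:J|Z)$. By Jensen's inequality,
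$$r'\ge D(Q\|P)+D(Q\|R)\ge-2\ln\sum\sqrt{PR}\ge\sum(\sqrt P-\sqrt R)^2.$$
Applying Lemma 4.2 and letting $r'\to r$ proves the upper bound.

For the lower bound, fix $k$ and use the distribution above with $p=r(k-1)/k$. If $d\ge k+2$, take $n=\lfloor(d-1)/(k+1)\rfloor$, so that $X$ has $1+(k+1)n\le d$ values. If $3\le d<k+2$, take $n=1$ and replace $X$ by $A'$, which cannot increase $M$. In both cases $\ln n\ge\ln d-O_k(1)$.

Lemmas 4.3 and 4.4 give $I^\infty_{\downarrow\downarrow}\le r$. Lemmas 4.4 and 4.5 then give
$$G^\infty_d(r)\ge p\ln n+(1-o(1))\,p\ln\frac1p-r\ge\Big(1-\frac1k-o(1)\Big)r\ln\frac dr,$$
uniformly in $d$. Since $k$ is arbitrary, the theorem follows. ∎

## 5. Arbitrary Alphabets

The lower bounds above rule out any estimate that is independent of the alphabet. The equivalence at zero, on the other hand, needs neither countability nor finite entropy.

**Theorem 5.1.** *Let $X$, $Y$, $Z$ take values in standard Borel spaces. If any of $M$, $I^\infty_{\downarrow\downarrow}$, $I_{\downarrow\downarrow}$, $I_\downarrow$ is 0, then all four are 0, and some channel $P_{\overline Z|Z}$ with standard Borel output makes $X$ and $Y$ independent given $\overline Z$.*

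For finite alphabets, this follows at once from Lemma 2.4 and the known fact that $M$ is a minimum [7, 8]. In general, we obtain compactness by Blackwell's device of replacing an observation with the posterior distribution it induces [13].

*Proof.* By Lemma 2.4, it suffices to construct the channel when $M=0$. Regard the ranges of $X$ and $Y$ as Borel subsets of $[0,1]$. Choose $J_m$ with $I(X:Y|J_m)\to0$ and $I(XY:J_m|Z)\to0$, and define the random measures
$$T=P_{XY|Z},\qquad K_m=P_{X|J_m}\otimes P_{Y|J_m}.$$
The probability measures on $[0,1]^2$ form a compact metrizable space under weak convergence, and the product measures form a closed subset. Along a subsequence, the law of $(X,Y,T,K_m)$ therefore converges to that of some $(X,Y,T,K)$. Here $K$ is almost surely a product measure, and $(X,Y,T)$ keeps its original law.

The two vanishing quantities equal $\mathbb ED(P_{XY|J_m}\|K_m)$ and $\mathbb ED(P_{XY|ZJ_m}\|T)$. By Pinsker's inequality, for all continuous $f$, $g_1$, $g_2$,
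$$\mathbb E\Big[\Big(f(X,Y)-\int f\,dK_m\Big)g_1(K_m)\Big]\to0,\qquad\mathbb E\Big[\Big(f(X,Y)-\int f\,dT\Big)g_2(T,K_m)\Big]\to0.$$
The integrands are bounded and continuous, so both expectations vanish under the limit law. Thus the conditional law of $XY$ given $K$ is $K$, and its conditional law given $(T,K)$ is $T$.

Let Eve compute $T$ from $Z$ and sample $\overline Z$ from $P_{K|T}$. Then $(T,\overline Z)$ has the law of $(T,K)$, and the conditional law of $XY$ given $(T,\overline Z)$ is $T$. Hence $XY\overline Z$ has the law of $XYK$, under which $X$ and $Y$ are conditionally independent. ∎

## 6. Implications and Extensions

Theorem 3.1 turns the equivalence in Theorem 2.2 into an asymptotic equality.

**Corollary 6.1.** *Fix $d$. Uniformly over $\mathcal D_d$, the ratio $I_\downarrow/I_{\downarrow\downarrow}$ tends to 1 as $I_{\downarrow\downarrow}$ tends to 0 through positive values. If $d\ge3$, then as $r\to0$,*
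$$G_d(r)=(1+o(1))\,\frac{r\ln\ln(1/r)}{\ln(1/r)}.$$

*Proof.* For small $r$ we have $\epsilon=r/L$. By (2), $L\sim\ln(1/r)$, and so $\Gamma\sim\ln\ln(1/r)$. Apply Theorem 3.1, taking $r=I_{\downarrow\downarrow}$ for the first claim. ∎

In the other direction, for fixed $r$ and $d\to\infty$, the theorem gives $G_d(r)=\epsilon\ln d+O(1)$. Comparing one copy with many copies gives a strong failure of additivity.

**Corollary 6.2.** *The ratio $I_{\downarrow\downarrow}/I^\infty_{\downarrow\downarrow}$ is unbounded, even when $X$, $Y$, $Z$ take 3, 5, and 3 values.*

*Proof.* Use $(A',B,Z_0)$ from Section 4 with $k=2$ and $n=1$, and let $p\to0$. Then $I^\infty_{\downarrow\downarrow}\le2p$, while $I_\downarrow\ge(1-o(1))p\ln(1/p)$. By Theorem 4.1, $I^\infty_{\downarrow\downarrow}>0$ and $I_\downarrow\to0$. Corollary 6.1 then gives $I_{\downarrow\downarrow}\sim I_\downarrow$. ∎

Regularizing can therefore improve the Renner–Wolf bound by any factor. By Theorem 5.1, it still cannot certify bound secrecy. For example, the distribution of [6] has $S(X:Y\|Z)=0<I^\infty_{\downarrow\downarrow}$. Theorem 5.1 does not extend to the stronger bound of [7], in which $I(XY:J|Z)$ is replaced by a one-way key rate, since that bound vanishes on the same distribution [6].

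Finally, Christandl, Renner, and Wolf [14] proved that for finite alphabets, $I_\downarrow$ is attained by a channel with at most $|\mathcal Z|$ outputs. Whether their result extends to $I_{\downarrow\downarrow}$ is left open in [5, Section 4]. It does.

**Theorem 6.3.** *For finite alphabets, the infimum defining $I_{\downarrow\downarrow}$ is attained by a hint with at most $|\mathcal X||\mathcal Y||\mathcal Z|$ values.*

*Proof.* Let $J$ be a finite output of a channel on $ZU$. Merging a small-probability tail of $U$ into one value does not increase $H(U)$, and changes the law of $XYJ$ arbitrarily little. So it suffices to consider finite $U$.

Fix the conditional laws $P_{XYZJ|U=u}$, and vary the weights $q(u)$ over the polytope
$$q\ge0,\qquad\sum_uq(u)P_{XYZ|U=u}=P_{XYZ}.$$
For every such $q$, the variable $J$ remains independent of $XY$ given $ZU$. Moreover,
$$H(U)+I(X:Y|J)=H(X|J)+H(Y|J)+H(J)+H(U|XYJ)-H(XYJ|U).$$
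The first four terms on the right are concave in $q$, and the last is linear. The minimum is therefore attained at a vertex, which has at most $|\mathcal X||\mathcal Y||\mathcal Z|$ nonzero weights. By [14], applied to $ZU$, we may then restrict $J$ to $|\mathcal X||\mathcal Y||\mathcal Z|^2$ values. What remains is the minimization of a continuous function on a compact set. ∎

## 7. Conclusion

We have determined the leading behavior of the largest gap between the intrinsic and reduced intrinsic information when Alice has at most $d\ge3$ symbols. For fixed $d$ the two quantities agree to first order near zero, while regularization can separate them by a factor asymptotic to $\ln(d/r)$. On all standard Borel alphabets, the three quantities vanish together.

Two cases remain open. Our upper bounds hold for binary $X$, but we have not shown that they are sharp there. We have also found the leading term of $G^\infty_d(r)$ only as $r\to0$, and not for fixed $r$ as $d\to\infty$.
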